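\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\big\|\,#2\big)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde{\mathbb{E}}}

\title{Near-Optimal Sampling across Arbitrary Energy Barriers\\ via Linearized Diffusion-based Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{huang2024} showed that \emph{Diffusion-based Monte Carlo} (DMC) samples a non-log-concave distribution with quasi-polynomially many gradients, provided that every score along the Ornstein--Uhlenbeck process is Lipschitz. This hypothesis is hard to verify from the potential and is now known to force a form of isoperimetry. Ordinary smoothness of the target cannot replace it. In this paper, we give a smoothness condition on the target alone that allows arbitrarily high energy barriers, and we determine the query complexity under it. The target is $p_*\propto e^{-f_0-g}$ on $\R^d$ with second moment $M$, where $f_0$ is any known $1$-strongly convex function. The black box $g$ is smooth, possibly non-convex, and satisfies $\E\|\nabla g(x+\sqrt s z)-\nabla g(x)\|^2\le Ds$ for standard Gaussian $z$. A bound on the trace norm of $\nabla^2g$ implies this condition with $D$ independent of $d$. We propose LS-DMC, which estimates each score from a single gradient and corrects the error by reweighting paths. It reaches total variation error $\epsilon$ with $((2+M)/\epsilon)^{O(D)}$ queries. For fixed $\epsilon$ and $D$ the count is $M^{D/2+o(1)}$, while every algorithm needs $M^{(\lceil D\rceil-1)/2-o(1)}$. Furthermore, if $\nabla^2 g$ is bounded by a large constant in the Schatten-$r$ norm, $1\le r<\infty$, we prove that the optimal query complexity is $(M/\epsilon)^{\Theta(d^{1-1/r})}$. Among all Schatten norms, the operator norm is therefore the only one for which smooth sampling is exponentially hard in $d$.
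\end{abstract}

\section{Introduction}

Drawing samples from $p_*\propto e^{-f_*}$ on $\R^d$, given the potential $f_*$ and its gradient, is a basic task in Bayesian inference and statistical physics. Langevin-based methods such as the Unadjusted Langevin Algorithm (ULA) solve it in polynomial time when $p_*$ satisfies an isoperimetric inequality with a good constant \citep{vempala2019}. For a multimodal target, their cost can grow exponentially with the height of the barriers between modes.

\textbf{Diffusion-based Monte Carlo} (DMC) was proposed as a way around these barriers \citep{huang2023}. It simulates the time reversal of the Ornstein--Uhlenbeck (OU) process
\[
\der x_t=-x_t\,\der t+\sqrt2\,\der B_t,\qquad x_0\sim p_*,\quad x_t\sim p_t,
\]
and estimates the scores $\nabla\log p_t$ from queries to $f_*$. The recursive algorithm RS-DMC of \citet{huang2024} has quasi-polynomial gradient complexity when $p_*$ has second moment $M$ and all of these scores are $L_{\rm OU}$-Lipschitz with $L_{\rm OU}=O(1)$. Its authors suggested that smoothness of $p_*$ itself could replace the assumption on the scores.

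However, two later results limit this program. \citet{hezhang2025} proved that an $L$-smooth potential can require $(LM/(d\epsilon))^{\Omega(d)}$ queries, so smoothness of $p_*$ is too weak. \citet{he2025} improved the quasi-polynomial bound to a polynomial of degree $O(L_{\rm OU}+1)$ by an ordinary Markov chain. They also showed that Lipschitz scores and a $\lambda$-sub-Gaussian norm imply a Poincar\'e inequality with constant $O(\lambda)^{2(L_{\rm OU}+1)}$. The assumption on the scores thus excludes the high barriers that DMC was designed to cross. This leaves the following question:
\begin{quote}
\emph{Which smoothness of the target alone makes sampling tractable in high dimension, however high the barriers are, and is DMC the best way to exploit it?}
\end{quote}

We answer it for targets $p_*\propto e^{-f_0-g}$, where $e^{-f_0}$ is a strongly log-concave prior and $g$ is a non-convex negative log-likelihood. The relevant quantity is the Lipschitz constant of $\nabla g$ along \emph{Gaussian} perturbations. Its square, $D$, plays the role of an effective dimension. It is at most $L^2d$ for an $L$-smooth $g$, and it is independent of $d$ when $\nabla^2g$ has bounded trace norm. The eigenvectors of $\nabla^2g(x)$ may change with $x$ in any way.

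Our algorithm does not try to estimate scores accurately. At a noisy point $y$, it replaces $g$ by its linearization at $y$. The denoising subproblem then becomes strongly log-concave at every noise level, so no recursion is needed. The score error is large, but its total cost in relative entropy is only about $\frac D2\log M$, and importance weights remove it at a price of about $M^{D/2}$. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We propose Linearized Score DMC (LS-DMC) and prove that it samples with $((2+M)/\epsilon)^{O(D)}$ queries (Theorem~\ref{thm:upper}). We assume neither isoperimetry nor any regularity of the OU scores. Already for $D=4$, the class contains dissipative targets on which Langevin dynamics needs time $e^{\Omega(M)}$ and $L_{\rm OU}=\Omega(M)$.
\item We show that the leading constant in the exponent is optimal. At fixed accuracy, LS-DMC uses $M^{D/2+o(1)}$ queries, and every algorithm needs $M^{(\lceil D\rceil-1)/2-o(1)}$ (Theorem~\ref{thm:sharp}).
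\item We determine the query complexity for every Schatten norm of the Hessian, up to constants in the exponent (Theorem~\ref{thm:schatten}). For $M/\epsilon=\mathrm{poly}(d)$, it is polynomial for the trace norm, $\exp(\Theta(\sqrt d\log d))$ for the Frobenius norm, and $\exp(\Theta(d^{1-1/r}\log d))$ for the Schatten-$r$ norm. LS-DMC attains all of these rates.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and the query model, describes the forward process, and states the assumptions.

\paragraph{Notations.}
The Euclidean norm is $\|\cdot\|$. For a symmetric matrix, $\|\cdot\|_{(r)}$ is the $\ell_r$ norm of its eigenvalues, so $r=1,2,\infty$ give the trace, Frobenius and operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz, and bounds on its Hessian are meant almost everywhere. We write $\varphi_s$ for the density of $\cN(0,sI)$ and $z$ for a standard Gaussian vector. The target is $p_*=e^{-f_*}/Z_*$ with $f_*=f_0+g$.

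\paragraph{The query model.}
The algorithm knows $f_0$ and the parameters in the assumptions below. A query at $x$ returns $g(x)$ and $\nabla g(x)$. An \emph{$\epsilon$-sampler} for a class of targets is a randomized algorithm whose output is within total variation distance $\epsilon$ of $p_*$, for every $p_*$ in the class. Its complexity is its worst-case number of queries. For the \emph{Gaussian prior} $f_0=\|x\|^2/2$, this is the usual model with an oracle for $f_*$ and $\nabla f_*$. Our lower bounds remain valid if a query returns all derivatives that exist at $x$.

\paragraph{The segmented OU process.}
The rescaled process $e^tx_t$ is a Brownian motion started at $x_0$ and run for time $s=e^{2t}-1$. We work in this scale and cut it at noise levels
\begin{equation}\label{eq:levels}
s_0=0,\qquad s_k=s_1(1+\eta)^{k-1}\quad(1\le k\le K),\qquad 0<\eta\le1.
\end{equation}
Let $P$ be the law of the path $(y_0,\dots,y_K)$, where
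\begin{equation}\label{eq:forward}
y_0=x\sim p_*,\qquad y_k=y_{k-1}+\sqrt{s_k-s_{k-1}}\;z_k,
\end{equation}
and $z_1,\dots,z_K$ are independent standard Gaussian vectors. We write $y_{k:K}=(y_k,\dots,y_K)$.

\paragraph{The reverse segmented OU process.}
Under $P$, the law of $x$ given $y_{k:K}$ is the denoising posterior
\begin{equation}\label{eq:posterior}
q_k(x\mid y_k)\propto\exp\Big(-f_0(x)-g(x)-\frac{\|x-y_k\|^2}{2s_k}\Big).
\end{equation}
The law of $y_{k-1}$ given $(x,y_{k:K})$ is the Brownian bridge
\begin{equation}\label{eq:bridge}
\Br_k(\cdot\mid x,y_k)=\cN\Big(x+\frac{s_{k-1}}{s_k}(y_k-x),\ s_{k-1}\Big(1-\frac{s_{k-1}}{s_k}\Big)I\Big),
\end{equation}
which is the point mass at $x$ when $k=1$. An exact reverse step draws from \eqref{eq:posterior} and then from \eqref{eq:bridge}. By Tweedie's formula, the score of $y_k$ is $(\E_{q_k}[x]-y_k)/s_k$.

\paragraph{Assumptions.}
All of our conditions concern the target itself.
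\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a:prior} The function $f_0:\R^d\to(-\infty,\infty]$ is lower semicontinuous and finite on some ball, and $f_0-\|x\|^2/2$ is convex.
\item\label{a:smooth} For constants $1\le L\le\sqrt D$, the function $g$ is $L$-smooth and
\[
\E\big\|\nabla g(x+\sqrt s\,z)-\nabla g(x)\big\|^2\le Ds\qquad\text{for all }x\in\R^d,\ s>0.
\]
\item\label{a:moment} The target is a probability density with $\E_{p_*}\|x\|^2\le M$.
\end{enumerate}
Assumption~\ref{a:prior} allows non-smooth priors and convex constraints. The inequality $L\le\sqrt D$ is no restriction for $D\ge1$, because letting $s\to0$ gives $\|\nabla^2g\|_{(2)}^2\le D$. An $\alpha$-strongly convex prior is reduced to \ref{a:prior} by scaling, which replaces $(L,D,M)$ by $(L/\alpha,D/\alpha^2,\alpha M)$. The next lemma, proved in Appendix~\ref{app:aux}, derives \ref{a:smooth} from pointwise bounds on the Hessian.

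\begin{lemma}\label{lem:stable}
If $g$ is $L$-smooth, $\|\nabla^2g\|_{(2)}\le F$ and $|\Delta g|\le\tau$, then the displayed inequality in \ref{a:smooth} holds with $D=F^2+2L\tau$. In particular, it holds with $D=3L\tau$ if $\|\nabla^2g\|_{(1)}\le\tau$, and with $D=3B^2d^{1-1/r}$ if $\|\nabla^2g\|_{(r)}\le B$.
\end{lemma}

\section{Proposed Methods}

We first explain why high barriers defeat recursive score estimation. We then motivate the linearization and state the algorithm.

\subsection{Difficulties of the recursive DMC}

RS-DMC makes its subproblems strongly log-concave by using segments of length $O(1/L_{\rm OU})$, and its cost is exponential in the number of segments. Suppose that $p_*$ has two Gaussian modes at distance $2a$. At moderate noise, a point halfway between them has a posterior with variance of order $a^2$. Hence $L_{\rm OU}\gtrsim a^2$, even if $f_*$ is $1$-smooth and is non-convex in one direction only (Proposition~\ref{prop:well}). The depth of the recursion then grows at least as fast as the barrier height.

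\subsection{Intuition of the linearization}

We obtain strong log-concavity in another way. Replacing $g$ in \eqref{eq:posterior} by its tangent plane at $y_k$ gives
\begin{equation}\label{eq:linearized}
\hat q_k(x\mid y_k)\propto\exp\Big(-f_0(x)-\ip{\nabla g(y_k)}{x}-\frac{\|x-y_k\|^2}{2s_k}\Big).
\end{equation}
This density is $(1+1/s_k)$-strongly log-concave and is determined by one query. The gradient of $\log(q_k/\hat q_k)$ in $x$ is $\nabla g(y_k)-\nabla g(x)$. Under $P$ we have $y_k=x+\sqrt{s_k}z$, so this is exactly the quantity controlled by \ref{a:smooth}. The log-Sobolev and transport inequalities \emph{for $\hat q_k$} give
\begin{equation}\label{eq:intuition}
\E\,W_2^2(q_k,\hat q_k)\le\Big(\frac{s_k}{1+s_k}\Big)^2Ds_k .
\end{equation}
No functional inequality is needed for the multimodal posterior $q_k$.

For the Gaussian prior, the resulting estimate of the OU score is simply
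\[
\nabla\log p_t(x)\approx-e^{-t}\nabla f_*(e^tx).
\]
The error in \eqref{eq:intuition} is as large as that of not denoising $D$ coordinates at all, so the unweighted reverse process can be far from $p_*$. However, each doubling of the noise level costs only $O(D)$ in relative entropy, and there are only logarithmically many doublings.

\subsection{Linearized Score Estimation and Reweighted Reverse Sampling}

\paragraph{Path weights.}
For $s>0$, define
\[
I_s(\theta,y)=\int e^{-f_0(x)-\ip\theta x}\varphi_s(y-x)\,\der x,\qquad I_0(\theta,y)=e^{-f_0(y)-\ip\theta y}.
\]
These integrals do not involve $g$. With $\theta_k=\nabla g(y_k)$, the weight of a path is
\begin{equation}\label{eq:weight}
w=\frac{e^{-f_0(y_0)-g(y_0)}}{\varphi_{s_K}(y_K)}\prod_{k=1}^K\frac{I_{s_k}(\theta_k,y_k)}{I_{s_{k-1}}(\theta_k,y_{k-1})}.
\end{equation}
Algorithm~\ref{alg} draws $N$ independent paths and selects one according to these weights. We denote the law of a single proposed path by $Q$.

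\begin{algorithm}[ht]
\caption{Linearized Score Diffusion-based Monte Carlo (LS-DMC)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} noise levels $s_1,\dots,s_K$, number of paths $N$.
\For{$i=1$ to $N$}
  \State Draw $y_K\sim\cN(0,s_KI)$.
  \For{$k=K$ down to $1$}
    \State Query $\theta_k=\nabla g(y_k)$ and draw $x'\sim\hat q_k(\cdot\mid y_k)$. \Comment{Strongly log-concave}
    \State Draw $y_{k-1}\sim\Br_k(\cdot\mid x',y_k)$.
  \EndFor
  \State Query $g(y_0)$, set $x^{(i)}=y_0$, and compute $w^{(i)}$ by \eqref{eq:weight}.
\EndFor
\State \Return $x^{(i)}$ with probability $w^{(i)}/\sum_jw^{(j)}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Cost.}
The algorithm makes $N(K+1)$ queries in $K+1$ adaptive rounds. For the Gaussian prior,
\[
\hat q_k=\cN\Big(\frac{y_k-s_k\theta_k}{1+s_k},\frac{s_k}{1+s_k}I\Big),\qquad I_s(\theta,y)=(2\pi)^{d/2}e^{\|\theta\|^2/2}\varphi_{1+s}(y+\theta),
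\]
so each query comes with $O(d)$ arithmetic operations. For a general smooth $f_0$ given by an oracle, one first locates the mode of each subproblem by convex optimization. Sampling $\hat q_k$ and estimating $I_s$ then take polynomial time \citep{dwivedi2019,ge2020}. It suffices to sample within total variation $\epsilon/(NK)$, and to estimate within relative error $\epsilon/K$ with failure probability $\epsilon/(NK)$. This adds $O(\epsilon)$ to the final error.

\paragraph{Origins of the ingredients.}
Using the gradient of a log-likelihood at the noisy point is the guidance heuristic of \citet{sohl2015} and \citet{dhariwal2021}. Correcting a diffusion by path weights follows annealed importance sampling \citep{neal2001} and its diffusion versions \citep{zhang2022,vargas2023,wu2023}. \citet{chatterjee2018} showed that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log-weight concentrates. The new part of the upper bound is the control of the size and the tail of the log-weight for multimodal targets in high dimension.

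\section{Analysis of LS-DMC}

We state the upper and lower bounds, compare them with earlier guarantees, and outline the proofs.

\subsection{Theoretical Results}

\begin{theorem}[Query complexity of LS-DMC]\label{thm:upper}
Assume \ref{a:prior}--\ref{a:moment}. Let $0<\epsilon<1$ and $R=1+M/(D\epsilon)$. With $K=O(\log^2(2LR))$ segments and
\begin{equation}\label{eq:N}
N=\bigg\lceil\exp\bigg[\Big(\sqrt{\tfrac D2\log(300R)}+8L\sqrt{\log(3/\epsilon)}\Big)^2\bigg]\bigg\rceil
\end{equation}
paths, the output of Algorithm~\ref{alg} is within total variation distance $\epsilon$ of $p_*$.
\end{theorem}

The noise levels are specified in the formal version, Theorem~\ref{thm:formal}, which also shows that the weights estimate $Z_*$. The dimension does not appear in \eqref{eq:N}, although $M$ is usually at least of order $d$. We always have $N\le\lceil(300R)^D(3/\epsilon)^{128L^2}\rceil$. For fixed $D$ and $\epsilon$, the number of queries is $M^{D/2+o(1)}$ as $M\to\infty$. The next theorem shows that the factor $1/2$ cannot be improved.

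\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Let $D>1$, $m=\lceil D\rceil-1$ and $L=\sqrt{D/m}$. There are $c,C>0$, depending only on $D$, such that the following holds for $d\ge m$, $M\ge Cd$ and $\epsilon\le1/8$. If an $\epsilon$-sampler for the targets with Gaussian prior satisfying \ref{a:smooth}--\ref{a:moment} makes $n$ queries, then
\[
n+1\ge c\,\epsilon\Big(\frac{M/\epsilon}{\log(M/\epsilon)}\Big)^{m/2}.
\]
\end{theorem}

The two exponents of $M$ differ by at most $1/2$, and the difference vanishes as $D$ decreases to an integer. Thus the worst case of \ref{a:smooth} costs about as much as a grid search in $D$ dimensions, although the assumption supplies no subspace in which to search.

We next classify smoothness by the norm placed on the Hessian. Let $\mathcal Q_r(B,d,M,\epsilon)$ be the least complexity of an $\epsilon$-sampler for the class
\[
\big\{\,p_*\propto e^{-f_*}\ :\ \nabla f_*\text{ Lipschitz},\ \ \|\nabla^2f_*-I\|_{(r)}\le B,\ \ \E_{p_*}\|x\|^2\le M\,\big\}.
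\]

\begin{theorem}[Query complexity for every Schatten norm]\label{thm:schatten}
For each $1\le r<\infty$ there are $c_r,C_r>0$ such that, for $B,d\ge C_r$, $M\ge C_rd$ and $\epsilon\le1/8$,
\[
c_r\,d^{1-1/r}\log\frac M\epsilon\ \le\ \log\mathcal Q_r(B,d,M,\epsilon)\ \le\ CB^2d^{1-1/r}\log\frac M\epsilon ,
\]
where $C$ is an absolute constant. LS-DMC attains the upper bound. It does so for every prior satisfying \ref{a:prior} and every smooth $g$ with $\|\nabla^2g\|_{(r)}\le B$, $B\ge1$.
\end{theorem}

The endpoint $r=\infty$ is the theorem of \citet{hezhang2025}. Theorem~\ref{thm:upper} contains their upper bound: for an $L_*$-smooth $f_*$, take $f_0=L_*\|x\|^2/2$ and rescale to get $L=2$ and $D=4d$.

\paragraph{Comparison with ULA.}
For convex $g$ with $\nabla^2g\preceq H$ and a Gaussian prior, \citet{freund2022} obtained Langevin guarantees in which $\mathrm{Tr}(H^2)$ replaces the dimension. For a quadratic $g$ with Hessian $H$, this quantity is our $D$. Theorem~\ref{thm:upper} needs neither convexity nor a fixed matrix $H$. Without convexity, Langevin dynamics fails even for constant $D$.

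\begin{proposition}\label{prop:well}
For every $d$ and all large $a$, there is a dissipative target with Gaussian prior, $L=2$, $D=4$ and $M\le d+3a^2$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Its Poincar\'e constant is at least $ce^{a^2/4}$. The Langevin diffusion started from $\cN(0,I)$ stays at total variation distance at least $1/4$ from it until time $ce^{a^2/4}$.
\item Its OU scores have $L_{\rm OU}\ge a^2/6-2$.
\end{enumerate}
\end{proposition}

With $a^2=d$ and fixed accuracy, Langevin dynamics needs time $e^{\Omega(d)}$ on this target. LS-DMC needs $d^{2+o(1)}$ queries to the same oracle.

\paragraph{Comparison with RS-DMC.}
By (ii), the guarantees of \citet{huang2024} and \citet{he2025} are at least exponential in $d$ on the same target. Their assumption and ours are incomparable: a product of $d$ copies of $\frac12\cN(-2,1)+\frac12\cN(2,1)$ has $L_{\rm OU}\le3$ but $D\ge d$. Also, our guarantee is in total variation, whereas that of RS-DMC is in KL divergence. For a non-Gaussian prior, LS-DMC uses the decomposition $f_*=f_0+g$, and this cannot be avoided.

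\begin{proposition}\label{prop:sum}
There are absolute constants $c,C>0$ and, for every $d$, a family of targets satisfying \ref{a:prior}--\ref{a:moment} with $C$-smooth $f_0$, $D\le C$ and $M\le Cd$, for which every $\frac14$-sampler that has access only to $f_*$ and its derivatives makes at least $\frac14e^{cd}-1$ queries.
\end{proposition}

\paragraph{Comparison with other multimodal samplers.}
\citet{ge2018} sample finite mixtures of translates of a strongly log-concave density by simulated tempering. \citet{vacher2025} obtain polynomial bounds for reverse diffusion in fixed dimension, and \citet{guo2024} bound the cost of annealing by the action of a curve of measures. The closest results in spirit are those of \citet{koehler2022} and \citet{moitra2026}. They also build on linear tilts, and their base measures need not be log-concave. Their perturbations, however, are quadratic, and the non-convex part lies in one fixed low-dimensional subspace that is then discretized. \citet{eldan2018} proved structural approximations by mixtures of tilts when the set of gradients has small Gaussian width. Assumption~\ref{a:smooth} places no bound on the size of that set.

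\subsection{Proof Sketch}

By the chain rule,
\[
\KL PQ=\underbrace{\KL{p_**\varphi_{s_K}}{\varphi_{s_K}}}_{\text{Term 1}}
+\underbrace{\sum_{k=2}^K\E\,\KL{P(y_{k-1}\mid y_k)}{Q(y_{k-1}\mid y_k)}}_{\text{Term 2}}
+\underbrace{\E\,\KL{q_1}{\hat q_1}}_{\text{Term 3}}.
\]

\paragraph{Upper bound Term 1.}
Convexity bounds the initialization error by $M/(2s_K)$.

\paragraph{Upper bound Term 2.}
Both transitions are mixtures of the same bridges, with mixing laws $q_k$ and $\hat q_k$. Coupling the mixing laws and using \eqref{eq:intuition} bounds the sum by $\frac{1+\eta}2D\log(1+s_K)$. This is the leading term.

\paragraph{Upper bound Term 3.}
The first segment has length $s_1=1/(4L)$. The log-Sobolev inequality for $\hat q_1$ then bounds this term by $O(D)$, together with an exponential moment (Lemma~\ref{lem:last}).

\paragraph{From the mean to the tail.}
Markov's inequality would only give $N=\exp(O(\mathrm{KL}/\epsilon))$. We therefore repeat the estimates for Terms 1 and 2 with $P$ conditioned on an \emph{arbitrary} event of the noisy path, of probability $e^{-\kappa}$. Since the event depends on $x$ only through added noise, conditioning changes the score of each posterior by $O(\sqrt{L\kappa})$ in mean square. The square root of the relative entropy then grows by only $O(L\sqrt\kappa)$, regardless of the number of segments (Lemma~\ref{lem:core}). Applying this to the event that the log-weight is large gives the tail bound.

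\paragraph{Lower bounds.}
As in \citet{hezhang2025}, we hide mass in one of many places that look alike. For Theorem~\ref{thm:sharp}, these places lie on a flat $m$-dimensional plateau. A flat subspace is not enough for Theorem~\ref{thm:schatten}, because the Schatten bound allows only $B^r$ flat directions at a point. We instead construct a norm whose unit sphere contains $\exp(cd^{1-1/r})$ separated points, and whose balls carry bump functions with bounded Schatten-$r$ Hessian. Nesting these bumps gives a tree of identical Gaussian wells of depth $\Omega(\log(M/\epsilon))$, and the mass is hidden at one leaf.

\section{Examples}

We give no experiments, and instead record some targets for which \ref{a:smooth} can be checked directly.

\begin{itemize}[leftmargin=*]
\item \textbf{Non-convex losses.} If $g(x)=\sum_i\ell_i(\ip{a_i}x)$, then $\|\nabla^2g\|_{(1)}\le\sum_i\|\ell_i''\|_\infty\|a_i\|^2$. An average of uniformly smooth non-convex losses with bounded features therefore has $D=O(1)$, under any prior satisfying \ref{a:prior}.
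\item \textbf{Softmax energies.} If $g(x)=-\log\sum_ie^{\ip{a_i}x+b_i}$, as in modern Hopfield networks \citep{ramsauer2021}, then $-\nabla^2g$ is a covariance matrix of the $a_i$. Hence $\|\nabla^2g\|_{(1)}\le\max_i\|a_i\|^2$ for any number of patterns, even if they span $\R^d$.
\item \textbf{Low temperature.} Passing from $e^{-f_*}$ to $e^{-\beta f_*}$ and rescaling leaves $L$ and $D$ unchanged, and multiplies the second moment of the cooled target by $\beta$. As long as that moment stays bounded, the complexity is polynomial in $\beta$, although every barrier grows linearly in $\beta$.
\end{itemize}

\section{Conclusion}

We have shown that DMC can cross arbitrarily high barriers under a smoothness condition on the target alone. One gradient per score, followed by reweighting, gives $M^{D/2+o(1)}$ queries at fixed accuracy, and the leading constant in the exponent is optimal. The same algorithm attains the optimal complexity $(M/\epsilon)^{\Theta(d^{1-1/r})}$ for every Schatten norm with $r<\infty$. We have not determined the exact power of $\epsilon$, the exact exponent of $M$ within the gap of at most $1/2$, or the optimal dependence on $B$ in Theorem~\ref{thm:schatten}.

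\appendix

\section{Notations}

Recall that $P$ is the law of the forward path \eqref{eq:forward}, that $Q$ is the law of one path of Algorithm~\ref{alg}, and that $x=y_0$. Both laws have positive densities exactly where $f_0(y_0)<\infty$. A subscript $1{:}K$ denotes the marginal law of $y_{1:K}$. We split the likelihood ratio $W=\der P/\der Q$ as
\begin{equation}\label{eq:split}
\log W=U+V,\qquad U=\log\frac{\der P_{1:K}}{\der Q_{1:K}}(y_{1:K}),\qquad V=\log\frac{q_1(x\mid y_1)}{\hat q_1(x\mid y_1)}.
\end{equation}
The quadratic Wasserstein distance is $W_2$. Constants $c,C$ may change from line to line.

\section{Proof of Theorem~\ref{thm:upper}}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper}]\label{thm:formal}
Assume \ref{a:prior}--\ref{a:moment} and let $0<\epsilon<1$. In \eqref{eq:levels}, set
\[
R=1+\frac M{D\epsilon},\qquad s_1=\frac1{4L},\qquad\eta=\frac1{\log(3R)},\qquad K=\min\{k:s_k\ge R\},
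\]
and let $N$ be given by \eqref{eq:N}. Then $2\le K\le2+2\log(3R)\log(4LR)$. The output law $\hat p$ of Algorithm~\ref{alg} and the average weight $\hat Z=\frac1N\sum_iw^{(i)}$ satisfy
\[
\TV(\hat p,p_*)\le\epsilon,\qquad\E\,|\hat Z/Z_*-1|\le2\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
The bounds on $K$ follow from $s_1<R$ and $\log(1+\eta)\ge\eta/2$. We also have $R\le s_K\le2R$. Put
\[
\lambda=\log(3/\epsilon),\qquad\Lambda_0=\tfrac D2\big(\log(3R)+4\big),\qquad\Lambda=\big(\sqrt{\Lambda_0}+7L\sqrt\lambda\big)^2 .
\]

\paragraph{Tail of $U$.}
Let $E=\{U>\Lambda\}$ and suppose that $P(E)=e^{-\kappa}>\epsilon/3$. Then $\kappa<\lambda$ and
\[
\frac{(1+\eta)D}2\log(1+s_K)+\frac{Me^\kappa}{2s_K}\le\frac D2\big(\log(3R)+1\big)+\frac{3D}2=\Lambda_0 .
\]
For $\tP=P(\cdot\mid E)$, Lemma~\ref{lem:core} gives $\KL{\tP_{1:K}}{Q_{1:K}}\le\Lambda$. But this divergence equals $\kappa+\E_{\tP}U>\Lambda$, a contradiction. Hence $P(U>\Lambda)\le\epsilon/3$.

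\paragraph{Tail of $V$.}
Lemma~\ref{lem:last} and Markov's inequality give $P(V>D/4+\lambda)\le\epsilon/3$.

\paragraph{Resampling.}
Since $3e^{4.5}<300$ and $L\ge1$,
\[
\log N\ge\big(\sqrt{\Lambda_0+D/4}+8L\sqrt\lambda\big)^2\ge\Lambda+D/4+2\lambda .
\]
By \eqref{eq:split}, $P(W>N\epsilon/3)\le2\epsilon/3$. Lemma~\ref{lem:weights} shows that $w=Z_*W$. Apply Lemma~\ref{lem:sir} with $T=N\epsilon/3$ and $\delta=2\epsilon/3$. The selected path is within total variation $\epsilon$ of $P$, so its endpoint $y_0$ is within $\epsilon$ of $p_*$. The same lemma gives $\E|\hat Z/Z_*-1|\le4\epsilon/3+\sqrt{\epsilon/3}\le2\sqrt\epsilon$.
\end{proof}

\section{Lemmas for Bounding the Importance Weights}

Throughout this appendix, \ref{a:prior}--\ref{a:moment} hold, $s_1=1/(4L)$, $0<\eta\le1$ and $K\ge2$.

\begin{lemma}\label{lem:weights}
The weight \eqref{eq:weight} equals $Z_*\,\der P/\der Q$.
\end{lemma}

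\begin{proof}
For $k\ge2$, the bridge \eqref{eq:bridge} has density $\varphi_{s_{k-1}}(y_{k-1}-x)\,\varphi_{s_k-s_{k-1}}(y_k-y_{k-1})/\varphi_{s_k}(y_k-x)$. Integrating it against \eqref{eq:linearized} gives
\[
Q(y_{k-1}\mid y_k)=\varphi_{s_k-s_{k-1}}(y_k-y_{k-1})\,\frac{I_{s_{k-1}}(\theta_k,y_{k-1})}{I_{s_k}(\theta_k,y_k)} .
\]
For $k=1$ this formula is the definition of $\hat q_1$. The density of $Q$ is $\varphi_{s_K}(y_K)\prod_kQ(y_{k-1}\mid y_k)$, and that of $P$ is $p_*(y_0)\prod_k\varphi_{s_k-s_{k-1}}(y_k-y_{k-1})$. Dividing proves the claim.
\end{proof}

\subsection{Errors from the Linearization}

For $2\le k\le K$, define
\[
c_k=\frac{\eta s_k}{2(1+s_k)^2},\qquad\text{and let}\qquad\Phi=\Big(\sum_{k=2}^Kc_k\|\nabla g(y_k)-\nabla g(x)\|^2\Big)^{1/2}.
\]
By \eqref{eq:forward}, $\Phi$ is a function of $x$ and $(z_1,\dots,z_K)\in\R^{dK}$.

\begin{lemma}\label{lem:phi}
We have $\sum_kc_k\le1$. For every fixed $x$, the function $\Phi$ is $2L$-Lipschitz in $(z_1,\dots,z_K)$, and $\E_P[\Phi^2\mid x]\le\frac{1+\eta}2D\log(1+s_K)$.
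\end{lemma}

\begin{proof}
Write $\Delta_k=s_k-s_{k-1}$. For $k\ge2$ we have $\eta s_k=(1+\eta)\Delta_k$. Comparing sums with integrals,
\[
\sum_kc_k\le\sum_k\frac{\Delta_k}{(1+s_k)^2}\le1,\qquad
\sum_kc_ks_k\le\frac{1+\eta}2\sum_k\frac{\Delta_k}{1+s_k}\le\frac{1+\eta}2\log(1+s_K).
\]
The second estimate and \ref{a:smooth} give the bound on $\E_P[\Phi^2\mid x]$.

Now change each $z_j$ by $v_j$. Then $y_k$ changes by $\xi_k=\sum_{j\le k}\sqrt{\Delta_j}\,v_j$. By Cauchy--Schwarz,
\[
\|\xi_k\|^2\le\Big(\sum_{j\le k}\frac{\Delta_j}{\sqrt{s_j}}\Big)\sum_{j\le k}\sqrt{s_j}\,\|v_j\|^2\le2\sqrt{s_k}\sum_{j\le k}\sqrt{s_j}\,\|v_j\|^2 .
\]
Since $c_k\le\eta/(2s_k)$, we obtain the discrete Hardy inequality
\[
\sum_kc_k\|\xi_k\|^2\le\sum_j\|v_j\|^2\,\eta\sum_{k\ge j}\sqrt{\frac{s_j}{s_k}}\le\frac{\eta}{1-(1+\eta)^{-1/2}}\sum_j\|v_j\|^2\le4\sum_j\|v_j\|^2 .
\]
The last step holds because the prefactor equals $1+\eta+\sqrt{1+\eta}$. By the triangle inequality and smoothness, $\Phi$ changes by at most $L(\sum_kc_k\|\xi_k\|^2)^{1/2}$.
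\end{proof}

\subsection{Core Lemmas}

\begin{lemma}[Relative entropy after conditioning]\label{lem:core}
Let $E$ be an event determined by $y_{1:K}$, with $P(E)=e^{-\kappa}>0$, and let $\tP=P(\cdot\mid E)$. Then
\[
\KL{\tP_{1:K}}{Q_{1:K}}^{1/2}\le\Big(\frac{(1+\eta)D}2\log(1+s_K)+\frac{Me^\kappa}{2s_K}\Big)^{1/2}+7L\sqrt\kappa .
\]
\end{lemma}

\begin{proof}
Write $\tE$ for expectation under $\tP$, and $\tilde q_k$ for the law of $x$ given $y_{k:K}$ under $\tP$.

\paragraph{Step 1: reduction to the posteriors.}
Define
\begin{align*}
\kappa_k&=\tE\,\KL{\tP(y_{k-1}\mid x,y_{k:K})}{\Br_k(\cdot\mid x,y_k)}\qquad(2\le k\le K),\\
\kappa_{K+1}&=\tE\,\KL{\tP(y_K\mid x)}{\cN(x,s_KI)}.
\end{align*}
The chain rule in the order $x,y_K,\dots,y_1$ gives $\sum_{k=2}^{K+1}\kappa_k\le\KL{\tP}P=\kappa$.

Fix $2\le k\le K$ and $y_{k:K}$. The law $\tP(y_{k-1}\mid y_{k:K})$ is the mixture of $\tP(y_{k-1}\mid x,y_{k:K})$ over $x\sim\tilde q_k$. The law $Q(y_{k-1}\mid y_k)$ is the mixture of $\Br_k(\cdot\mid x',y_k)$ over $x'\sim\hat q_k$. The bridges at $x$ and $x'$ have the same variance $v=s_{k-1}(1-s_{k-1}/s_k)$, and their means differ by $(1-s_{k-1}/s_k)(x-x')$. Moreover,
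\[
\frac{(1-s_{k-1}/s_k)^2}{2v}=\frac12\Big(\frac1{s_{k-1}}-\frac1{s_k}\Big)=\frac\eta{2s_k}.
\]
Take an optimal coupling of $x$ and $x'$. Joint convexity of relative entropy, Lemma~\ref{lem:shift} and Minkowski's inequality give
\[
\tE\,\KL{\tP(y_{k-1}\mid y_{k:K})}{Q(y_{k-1}\mid y_k)}\le(\sqrt{\kappa_k}+b_k)^2,\qquad b_k^2=\frac\eta{2s_k}\,\tE\,W_2^2(\tilde q_k,\hat q_k).
\]
The same argument, comparing $\cN(x,s_KI)$ with $\cN(0,s_KI)$, gives
\[
\KL{\tP(y_K)}{Q(y_K)}\le(\sqrt{\kappa_{K+1}}+b_{K+1})^2,\qquad b_{K+1}^2=\frac{\tE\|x\|^2}{2s_K}\le\frac{Me^\kappa}{2s_K}.
\]
Summing by the chain rule and using the triangle inequality in $\ell_2$,
\begin{equation}\label{eq:step1}
\KL{\tP_{1:K}}{Q_{1:K}}^{1/2}\le\sqrt\kappa+\Big(\frac{Me^\kappa}{2s_K}+\sum_{k=2}^Kb_k^2\Big)^{1/2}.
\end{equation}

\paragraph{Step 2: the effect of conditioning on a posterior.}
Fix $2\le k\le K$ and $y_{k:K}$. By Bayes' rule,
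\[
\tilde q_k(x)\propto q_k(x\mid y_k)\,h(x),\qquad h(x)=P(E\mid x,y_{k:K}).
\]
Put $\beta=s_1/s_k<1$. Under $P$, the law of $y_1$ given $(x,y_{k:K})$ is
\[
\gamma_x=\cN(a_x,v_1I),\qquad a_x=(1-\beta)x+\beta y_k,\qquad v_1=(1-\beta)s_1 .
\]
Given $y_1$, the later points are independent of $x$. Hence $h(x)=\int\phi\,\der\gamma_x$, where $\phi(y_1)=P(E\mid y_1,y_{k:K})\in[0,1]$ does not depend on $x$. For $\tP$-almost every $y_{k:K}$, this formula defines a smooth positive function $h$ on $\R^d$.

Let $\nu_x=\phi\gamma_x/h(x)$, and let $m_x$ be its mean. Differentiating under the integral gives $\nabla\log h(x)=(m_x-a_x)/s_1$. Since $\phi\le1$, we have $\KL{\nu_x}{\gamma_x}\le\log(1/h(x))$. The transport inequality in Lemma~\ref{lem:lsi} therefore gives
\[
\|\nabla\log h(x)\|^2\le\frac{2v_1}{s_1^2}\log\frac1{h(x)}\le8L\log\frac1{h(x)} .
\]
Now $\tE[1/h]=e^\kappa\,\E_P[\mathbf 1_E/h]\le e^\kappa$. By Jensen's inequality,
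\begin{equation}\label{eq:step2}
\tE\,\|\nabla\log h(x)\|^2\le8L\kappa .
\end{equation}

\paragraph{Step 3: summing over the segments.}
The law $\hat q_k$ is $(1+1/s_k)$-strongly log-concave, and
\[
\nabla\log\frac{\der\tilde q_k}{\der\hat q_k}(x)=\nabla g(y_k)-\nabla g(x)+\nabla\log h(x).
\]
Lemma~\ref{lem:lsi} and \eqref{eq:step2} imply
\[
b_k\le\sqrt{c_k}\,\Big[\big(\tE\|\nabla g(y_k)-\nabla g(x)\|^2\big)^{1/2}+\sqrt{8L\kappa}\Big].
\]
Using $\sum_kc_k\le1$, and then Lemmas~\ref{lem:phi} and~\ref{lem:change},
\[
\Big(\sum_{k=2}^Kb_k^2\Big)^{1/2}\le\big(\tE\,\Phi^2\big)^{1/2}+\sqrt{8L\kappa}
\le\Big(\frac{(1+\eta)D}2\log(1+s_K)\Big)^{1/2}+2L\sqrt{2\kappa}+\sqrt{8L\kappa}.
\]
Insert this into \eqref{eq:step1}. The claim follows because $1+2\sqrt2L+\sqrt{8L}\le7L$.
\end{proof}

\begin{lemma}[The segment next to the target]\label{lem:last}
$\E_Pe^V\le e^{D/4}$.
\end{lemma}

\begin{proof}
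We work with the law of $(x,y_1)$, still denoted by $P$. Let $V_n=\min\{V,n\}$, and let $\nu$ be the probability measure proportional to $e^{V_n}P$. Put $J=\KL\nu P$, which is finite because $\der\nu/\der P$ is bounded. Since $\E_Pe^{-V}=1$, the negative part of $V$ is $\nu$-integrable.

Let $G=\|\nabla g(y_1)-\nabla g(x)\|=\|\nabla_xV\|$. For fixed $x$, it is $L\sqrt{s_1}$-Lipschitz in $z_1$ and has mean square at most $Ds_1$. Lemma~\ref{lem:change} gives
\[
\E_\nu G^2\le2Ds_1+4L^2s_1J=\frac D{2L}+LJ .
\]
The density of $\nu(\cdot\mid y_1)$ relative to $\hat q_1$ is proportional to $e^{V+V_n}$, and $\|\nabla_x(V+V_n)\|\le2G$. Also, $\hat q_1$ is $4L$-strongly log-concave. By Lemma~\ref{lem:lsi},
\[
\E_\nu V\le\E_\nu V+\E_\nu\KL{\nu(\cdot\mid y_1)}{q_1}=\E_\nu\KL{\nu(\cdot\mid y_1)}{\hat q_1}\le\frac{\E_\nu G^2}{2L}\le\frac D4+\frac J2 .
\]
Hence $\log\E_Pe^{V_n}=\E_\nu V_n-J\le D/4$. Let $n\to\infty$ and use monotone convergence.
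\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:schatten}}

We use the standard indistinguishability argument in the following form.

\begin{lemma}\label{lem:needle}
Let $v$ be a random index. In instance $v$ the target is $p_v$, and the algorithm learns about $v$ only by querying a function $\phi_v$ and its derivatives. Suppose that $\phi_v$ equals a fixed function $\phi_\circ$ outside a closed set $S_v$, that $p_v(S_v)\ge2\epsilon$, and that $\Pr(x\in S_v)\le\zeta$ for every fixed $x$. Then an $\epsilon$-sampler with $n$ queries satisfies $n+1\ge\epsilon/\zeta$.
\end{lemma}

\begin{proof}
Run the sampler on $\phi_\circ$, aborting if it attempts more than $n$ queries. Its queries and output form at most $n+1$ points, and they are independent of $v$. With probability at least $1-(n+1)\zeta$, none of them lies in $S_v$. On this event, the run on $\phi_v$ with the same random seed is identical, so its output is outside $S_v$. But the output on $\phi_v$ must lie in $S_v$ with probability at least $\epsilon$.
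\end{proof}

\subsection{A Well Hidden in a Plateau}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Constants in this proof depend only on $D$. Put $\delta=L-1\in(0,1)$, and write $x=(\xi,x')\in\R^m\times\R^{d-m}$. For $h\ge1$, let $\rho=\sqrt{h/\delta}$ and
\[
\psi_h(\xi)=\begin{cases}h-\delta\|\xi\|^2/2,&\|\xi\|\le\rho,\\ \delta(2\rho-\|\xi\|)_+^2/2,&\|\xi\|>\rho.\end{cases}
\]
This function is $\delta$-smooth and is supported on the closed ball $B_h$ of radius $2\rho$. On $B_h$ it lies between $h-\delta\|\xi\|^2/2$ and $h-\delta\|\xi\|^2/4$. Hence $J(h)=\int_{B_h}e^{\psi_h}$ is continuous in $h$, and
\[
ce^h\le J(h)\le Ce^h,\qquad\int_{B_h}\|\xi\|^2e^{\psi_h}\le CJ(h).
\]

Let $A^2=c'M/\epsilon$ for a small constant $c'$. Since $M$ exceeds a large constant, $A$ is large. Put $F(\xi)=(\|\xi\|-A)_+^2/2$ and $T=\int e^{-F}$. Then $cA^m\le T\le CA^m$ and $\int\|\xi\|^2e^{-F}\le CA^2T$. Choose $h_0,h_1\ge1$ with
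\[
J(h_0)=T/(4\epsilon),\qquad J(h_1)=T .
\]
Both are at most $C\log(M/\epsilon)$. By a volume argument, the ball of radius $A$ contains $B_{h_0}$ together with at least $c(A^2/\log(M/\epsilon))^{m/2}$ translates $a+B_{h_1}$, all pairwise disjoint. For each such center $a$, let
\[
g_a(x)=F(\xi)-\psi_{h_0}(\xi)-\psi_{h_1}(\xi-a)-\|\xi\|^2/2 .
\]
Its Hessian has eigenvalues in $[-1-\delta,0]$, so $g_a$ is $L$-smooth. It depends on $m$ coordinates only, so \ref{a:smooth} holds with constant $L^2m=D$.

Under the target, $x'$ is standard Gaussian, and $\xi$ has unnormalized density $e^{-F(\xi)+\psi_{h_0}(\xi)+\psi_{h_1}(\xi-a)}$. The integral of this density lies between $T/(4\epsilon)$ and $2T+T/(4\epsilon)\le T/(2\epsilon)$. Therefore $S_a=(a+B_{h_1})\times\R^{d-m}$ has mass at least $2\epsilon$, and
\[
\E\|x\|^2\le d+C+C\epsilon A^2\le M
\]
when $c'$ is small and $M/d$ is large. Apply Lemma~\ref{lem:needle} with a uniformly random center $a$.
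\end{proof}

\subsection{Bump Functions with Bounded Schatten Norm}

Fix $1<r<\infty$, and put $\mu=d^{1/r}$ and $\tau=d/\mu=d^{1-1/r}$. In the construction below, constants depend only on $r$.

\begin{lemma}\label{lem:bump}
For large $d$, there are an integer $b\ge2$ with $e^{c\tau}\le b\le e^\tau$, Euclidean unit vectors $u_1,\dots,u_b$, and a $C^2$ function $\chi:\R^d\to[0,1]$ such that the norm
\[
\|x\|_\star=\max\Big\{\max_i|\ip{u_i}x|,\ \|x\|/\sqrt\mu\Big\}
\]
has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|u_i\|_\star=1$, and $\|u_i-u_j\|_\star\ge1/2$ for $i\ne j$.
\item $\Pr(\|z\|_\star\le6\sqrt\tau)\ge1/2$.
\item $\chi(x)=1$ if $\|x\|_\star\le1$, and $\chi(x)=0$ if $\|x\|_\star\ge2$.
\item $\|\nabla\chi\|+\|\nabla^2\chi\|_{(r)}\le C$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the vectors of Lemma~\ref{lem:rip} with sparsity $k=\lceil6\mu\rceil$ and $b=\lfloor e^{c_1\tau}\rfloor$, where $c_1=\min\{c_0/7,1\}$. Applying that lemma to $u_i\pm u_j$ gives $|\ip{u_i}{u_j}|\le1/2$, which proves (a). Next,
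\[
\E\|z\|_\star\le\sqrt{2\log(2b)}+\sqrt{d/\mu}\le3\sqrt\tau ,
\]
so Markov's inequality proves (b).

Let $\gamma=2r/(r-1)>2$, so that $(\gamma-2)r=\gamma$. Define
\[
\Gamma_1(x)=\sum_i\big(|\ip{u_i}x|-1\big)_+^\gamma,\qquad\Gamma_2(x)=\big(\|x\|/\sqrt\mu-1\big)_+^\gamma,\qquad\chi=(1-\Gamma_1-\Gamma_2)_+^3 .
\]
These functions are $C^2$, and (c) is immediate.

For (d), it suffices to consider a point with $\Gamma=\Gamma_1+\Gamma_2<1$. There $\|x\|^2<4\mu$. Let $S=\{i:|\ip{u_i}x|>1\}$. If $S$ had a subset $S'$ of size $k$, Lemma~\ref{lem:rip} would give
\[
k\le\sum_{i\in S'}\ip{u_i}x^2\le\tfrac32\|x\|^2<6\mu ,
\]
which is false. So $|S|<k$, and the matrix $U_S$ with columns $u_i$, $i\in S$, has squared operator norm at most $3/2$. For $i\in S$ put $t_i=|\ip{u_i}x|-1$. Then $0<t_i<1$ and $\sum_it_i^\gamma<1$. Since $\nabla^2\Gamma_1=\gamma(\gamma-1)\,U_S\,\mathrm{diag}(t_i^{\gamma-2})\,U_S^\top$,
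\[
\|\nabla\Gamma_1\|^2\le\tfrac32\gamma^2\sum_it_i^{2\gamma-2}\le\tfrac32\gamma^2,\qquad
\|\nabla^2\Gamma_1\|_{(r)}\le\tfrac32\gamma^2\Big(\sum_it_i^{(\gamma-2)r}\Big)^{1/r}\le\tfrac32\gamma^2 .
\]
The radial term has $\|\nabla\Gamma_2\|\le\gamma$, and its Hessian has eigenvalues in $[0,\gamma^2/\mu]$. Hence $\|\nabla^2\Gamma_2\|_{(r)}\le\gamma^2d^{1/r}/\mu=\gamma^2$. Now (d) follows from $\nabla\chi=-3(1-\Gamma)^2\nabla\Gamma$ and $\nabla^2\chi=6(1-\Gamma)\nabla\Gamma\nabla\Gamma^\top-3(1-\Gamma)^2\nabla^2\Gamma$.
\end{proof}

\subsection{A Tree of Gaussian Wells}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
The upper bound is Theorem~\ref{thm:upper} with $L=B$ and $D=3B^2d^{1-1/r}$, by Lemma~\ref{lem:stable}.

For the lower bound at $r=1$, use the instances in the proof of Theorem~\ref{thm:sharp} with $D=5$ and $m=4$. Their Hessians have trace norm at most $4\sqrt{5/4}<5$. They force $n+1\ge c(M/\epsilon)/\log^2(M/\epsilon)$, which suffices. From now on, $1<r<\infty$.

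\paragraph{Scales.}
Set
\[
\rho_1^2=\frac M{28\epsilon},\qquad\rho_j=16^{1-j}\rho_1,\qquad X=\frac{\rho_1^2}\tau,\qquad H=\Big\lfloor\frac{\log X}{2\log256}\Big\rfloor .
\]
Since $d\le M/\epsilon$, we have $X\ge(M/\epsilon)^{1/r}/28$, which is large. Therefore
\begin{equation}\label{eq:scales}
H\ge c\log(M/\epsilon),\qquad\rho_H^2\ge\tau\sqrt X\ge\tau\max\{120^2,3H\}.
\end{equation}

\paragraph{The tree.}
A node of depth $j\le H$ is a word $v=(i_1,\dots,i_j)\in\{1,\dots,b\}^j$. Its center is $a_v=\sum_{l\le j}\rho_lu_{i_l}$, so the root has center $0$. The total number of nodes is $T\le2b^H$. For $j\ge1$, let $v^-$ be the parent of $v$, and define
\[
S_v=\{x:\|x-a_v\|_\star\le\rho_j/5\},\qquad\chi_v(x)=\chi\big(10(x-a_v)/\rho_j\big),
\]
\[
\ell_v(x)=\tfrac12\|x-a_{v^-}\|^2-\tfrac12\|x-a_v\|^2=\rho_j\ip{u_{i_j}}{x-a_v}+\rho_j^2/2 .
\]
The function $\chi_v$ is supported in $S_v$. By Lemma~\ref{lem:bump}(a), the sets $S_v$ of siblings are disjoint. Since $\frac65\rho_{j+1}<\rho_j/10$, the set of each child of $v$ lies in the interior of $\{\chi_v=1\}$. Put
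\[
g_{\rm tree}=-\sum_{v\ne\text{root}}\chi_v\ell_v .
\]

If $x$ lies in no $S_v$, then $g_{\rm tree}$ vanishes near $x$. Otherwise the nodes with $x\in S_v$ form a chain; let $v$ be the deepest one, at depth $j$. Near $x$, the terms of its proper ancestors are affine, and all terms outside the chain vanish. On $S_v$ we have $|\ell_v|\le\rho_j^2$ and $\|\nabla\ell_v\|=\rho_j$. Lemma~\ref{lem:bump}(d) gives
\[
\|\nabla^2g_{\rm tree}(x)\|_{(r)}=\|\nabla^2(\chi_v\ell_v)(x)\|_{(r)}\le C ,
\]
with $C$ independent of the depth. Moreover, the sum telescopes:
\begin{equation}\label{eq:telescope}
\tfrac12\|x\|^2+g_{\rm tree}(x)=(1-\chi_v(x))\,\tfrac12\|x-a_{v^-}\|^2+\chi_v(x)\,\tfrac12\|x-a_v\|^2 .
\end{equation}
Consequently $\varphi_1(x)e^{-g_{\rm tree}(x)}\le\sum_v\varphi_1(x-a_v)$ everywhere, where the sum runs over all $T$ nodes.

\paragraph{The hidden leaf.}
For a leaf $\omega$ and heights $h_0,h_1\ge0$, let
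\[
g_\omega(x)=g_{\rm tree}(x)-h_0\,\chi(10x/\rho_1)-h_1\,\chi\big(20(x-a_\omega)/\rho_H\big).
\]
The support of the first new bump meets no $S_v$. The support of the second lies in $\{\chi_\omega=1\}$. By \eqref{eq:telescope},
\begin{equation}\label{eq:three}
\varphi_1e^{-g_\omega}=\varphi_1e^{-g_{\rm tree}}+\big(e^{h_0\chi(10x/\rho_1)}-1\big)\varphi_1(x)+\big(e^{h_1\chi(20(x-a_\omega)/\rho_H)}-1\big)\varphi_1(x-a_\omega).
\end{equation}
By \eqref{eq:scales} and Lemma~\ref{lem:bump}(b), the term with height $h_i$ has integral between $(e^{h_i}-1)/2$ and $e^{h_i}-1$. Choose $h_0$ and $h_1$ so that the two integrals equal $T/(4\epsilon)$ and $T$. These heights do not depend on $\omega$, and
\[
e^{h_0}-1\le T/(2\epsilon),\qquad e^{h_1}-1\le2T .
\]
Using $T\le2e^{\tau H}$ and \eqref{eq:scales}, we get $h_1\le3\tau H\le\rho_H^2$ and $h_0\le3\tau H+\log(1/\epsilon)\le2\rho_1^2$. Hence $\|\nabla^2g_\omega\|_{(r)}\le C$.

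Let $p_\omega\propto\varphi_1e^{-g_\omega}$. The integral of \eqref{eq:three} lies between $T/(4\epsilon)$ and $2T+T/(4\epsilon)\le T/(2\epsilon)$. Thus $p_\omega(S_\omega)\ge2\epsilon$, and
\[
p_\omega(x)\le\frac{4\epsilon}T\sum_v\varphi_1(x-a_v)+2\varphi_1(x)+8\epsilon\,\varphi_1(x-a_\omega).
\]
Since $\|a_v\|\le\frac{16}{15}\rho_1$, the second moment is at most $3.5d+14\epsilon\rho_1^2$. This is at most $M$ when $M\ge7d$.

The $b^H$ sets $S_\omega$ are disjoint, and outside $S_\omega$ the function $g_\omega$ equals a function that does not depend on $\omega$. Lemma~\ref{lem:needle} with a uniformly random leaf gives
\[
n+1\ge\epsilon\,b^H\ge\epsilon\,(M/\epsilon)^{c\tau}.
\]
For large $d$ we have $c\tau\ge2$, so the right side is at least $(M/\epsilon)^{c\tau/2}$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:well} and~\ref{prop:sum}}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
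Write $x=(a+\xi,x')\in\R\times\R^{d-1}$, and let $f_*(x)=F(\xi)+\|x'\|^2/2$, where
\[
F(\xi)=\begin{cases}a^2/4-\xi^2/2,&|\xi|\le a/2,\\(|\xi|-a)^2/2,&|\xi|>a/2.\end{cases}
\]
The function $g=f_*-\|x\|^2/2$ depends on one coordinate, with $g''\in\{-2,0\}$ and $|g'|\le2a$. So \ref{a:smooth} holds with $L=2$ and $D=4$. The target is dissipative, since $\ip{\nabla f_*(x)}x\ge\|x\|^2/2-2a^2$. On $|\xi|\le a/2$ we have $F\ge a^2/8$. Therefore $\int e^{-F}\to2\sqrt{2\pi}$ and $\E\xi^2=(1+o(1))a^2$ as $a\to\infty$, which gives the bound on $M$.

For (i), let $\phi$ be $\xi$ clipped to $[-1,1]$. Under $p_*$ it has mean $0$ and variance at least $1/2$, while $\E\|\nabla\phi\|^2\le Ce^{-a^2/4}$. This bounds the Poincar\'e constant from below. For the Langevin semigroup $\mathsf P_t$, the spectral theorem gives $\|\mathsf P_t\phi-\phi\|_{L^2(p_*)}^2\le t\,\E\|\nabla\phi\|^2$. Since $F(\xi)\le(\xi+a)^2/2$, we have $\varphi_1\le Cp_*$. So, for the diffusion started from $\varphi_1$, the mean of $\phi$ changes by at most $C\sqrt t\,e^{-a^2/8}$ by time $t$. It starts below $-0.9$, and hence stays below $-1/2$ until time $ce^{a^2/4}$. As $|\phi|\le1$, the total variation distance is at least $1/4$ until then.

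For (ii), take noise level $s=1$ and $y=(a,0)$. The posterior of $\xi$ is proportional to $e^{-F(\xi)-\xi^2/2}$. It is symmetric, and constant on $[-a/2,a/2]$, so its variance is at least $a^2/12$. Thus $\partial_1^2\log(p_**\varphi_1)(y)=\mathrm{Var}(\xi\mid y)-1\ge a^2/12-1$. Returning to the OU scale multiplies this by $e^{2t}=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Fix smooth monotone functions $\psi$ and $\sigma$ on $\R$. Let $\psi=0$ on $(-\infty,1/2]$ and $\psi=6$ on $[1,\infty)$, and let $\sigma=1$ on $(-\infty,1]$ and $\sigma=0$ on $[4,\infty)$. For a unit vector $u$ and a constant $A\ge3$, set
\[
f_*(x)=\|x\|^2-d\,\psi\Big(\frac{\ip ux}{\sqrt d}\Big)\,\sigma\Big(\frac{\|x\|^2}{A^2d}\Big).
\]
Then $\nabla^2f_*=2I-\psi''\sigma\,uu^\top+\mathcal E$, where $\|\mathcal E\|_{(\infty)}\le C/A$. Fix $A$ so that this is at most $1$. Let
\[
L=\max\{1,\|\psi''\|_\infty\},\qquad g(x)=-L\ip ux^2/2,\qquad f_0=f_*-g .
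\]
Then $I\preceq\nabla^2f_0\preceq(3+2L)I$, and \ref{a:smooth} holds with $D=L^2$.

We have $f_*\le\|x\|^2$, with equality outside
\[
S_u=\big\{x:\ip ux\ge\sqrt d/2,\ \|x\|\le2A\sqrt d\big\}.
\]
Hence $M\le4A^2d+d/2$. Consider the set where $\sqrt d\le\ip ux\le\sqrt d+1$ and $\|x-\ip uxu\|^2\le d$. It lies in $S_u$, it has measure at least $e^{-4d}/4$ under $\cN(0,I/2)$, and on it $f_*=\|x\|^2-6d$. Since $e^{2d}/4\ge1$, we get $p_*(S_u)\ge1/2$.

For uniform $u$ and fixed $x$, the standard bound on spherical caps gives $\Pr(x\in S_u)\le e^{-d/(32A^2)}$. Apply Lemma~\ref{lem:needle} to the queried function $f_*$, with $\epsilon=1/4$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $g_s=g*\varphi_s$ and $u=g_s-g$. Since $\partial_sg_s=\frac12(\Delta g)*\varphi_s$, we have $|u|\le\tau s/2$. The functions $\tau s/2\pm u$ are therefore nonnegative and $2L$-smooth. A nonnegative $2L$-smooth function $v$ satisfies $\|\nabla v\|^2\le4Lv$, as one sees by taking a gradient step of size $1/(2L)$. At each point one of the two functions is at most $\tau s/2$. Hence
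\[
\|\nabla g_s(x)-\nabla g(x)\|^2\le2L\tau s .
\]
The vector $\nabla g_s(x)$ is the mean of $\nabla g(x+\sqrt sz)$. The Gaussian Poincar\'e inequality, applied to each coordinate, gives
\[
\E\|\nabla g(x+\sqrt sz)-\nabla g_s(x)\|^2\le F^2s .
\]
Adding the squared bias and the variance proves the first claim. If $\|\nabla^2g\|_{(1)}\le\tau$, we may take $F^2=L\tau$. If $\|\nabla^2g\|_{(r)}\le B$, we may take $L=B$ and, by H\"older's inequality, $\tau=Bd^{1-1/r}$.
\end{proof}

\begin{lemma}[\citealp{bakry1985,otto2000,bobkov2000}]\label{lem:lsi}
Let $\pi\propto e^{-f}$, where $f-\alpha\|x\|^2/2$ is convex and may take the value $+\infty$. For every probability measure $\nu$,
\[
W_2^2(\nu,\pi)\le\frac2\alpha\,\KL\nu\pi .
\]
If $\log(\der\nu/\der\pi)$ is locally Lipschitz, then also $\KL\nu\pi\le\frac1{2\alpha}\E_\nu\|\nabla\log(\der\nu/\der\pi)\|^2$.
\end{lemma}

\begin{lemma}\label{lem:shift}
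For every probability measure $\nu$, all $a,a'\in\R^d$ and $v>0$,
\[
\KL\nu{\cN(a',vI)}^{1/2}\le\KL\nu{\cN(a,vI)}^{1/2}+\frac{\|a-a'\|}{\sqrt{2v}} .
\]
\end{lemma}

\begin{proof}
Suppose that $J=\KL\nu{\cN(a,vI)}$ is finite, and let $m$ be the mean of $\nu$. The divergence on the left equals $J+\ip{m-a}{a-a'}/v+\|a-a'\|^2/(2v)$. Lemma~\ref{lem:lsi} gives $\|m-a\|^2\le2vJ$, and the claim follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:change}
Under $P$, let $z$ be a standard Gaussian vector independent of $x$. Suppose that, for every $x$, the function $\Phi(x,\cdot)$ is $\lambda$-Lipschitz and $\E\,\Phi(x,z)^2\le a^2$. Then every law $\nu$ of $(x,z)$ satisfies
\[
(\E_\nu\Phi^2)^{1/2}\le a+\lambda\sqrt{2\,\KL\nu P}.
\]
\end{lemma}

\begin{proof}
Let $J(x)=\KL{\nu(\cdot\mid x)}{\cN(0,I)}$. An optimal coupling and Lemma~\ref{lem:lsi} give $\E_\nu[\Phi^2\mid x]^{1/2}\le a+\lambda\sqrt{2J(x)}$. Take $L^2(\nu)$ norms and use $\E_\nu J(x)\le\KL\nu P$.
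\end{proof}

\begin{lemma}[Importance resampling; cf.\ \citealp{chatterjee2018}]\label{lem:sir}
Let $W=\der P/\der Q>0$ and suppose that $P(W>T)\le\delta$. Draw $N$ independent samples from $Q$, with weights $W_1,\dots,W_N$, and select one with probability proportional to its weight. Its law $\hat P$ and the average weight $\bar W$ satisfy
\[
\TV(\hat P,P)\le\delta+T/N,\qquad\E|\bar W-1|\le2\delta+\sqrt{T/N}.
\]
\end{lemma}

\begin{proof}
By symmetry and Jensen's inequality, at a point of weight $W$,
\[
\frac{\der\hat P}{\der P}=\E\,\frac N{W+W_2+\dots+W_N}\ge\frac N{W+N}.
\]
Hence $\TV(\hat P,P)\le\E_P[W/(W+N)]\le\delta+T/N$. For the second claim, split $W=W\mathbf 1_{W\le T}+W\mathbf 1_{W>T}$. Under $Q$, the first part has variance at most $T$, and the second is nonnegative with mean at most $\delta$.
\end{proof}

\begin{lemma}[Restricted isometries; \citealp{baraniuk2008}]\label{lem:rip}
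There is an absolute constant $c_0>0$ with the following property. If $b\ge2$, $k\ge1$ and $k\log b\le c_0d$, then there are unit vectors $u_1,\dots,u_b\in\{\pm d^{-1/2}\}^d$ such that
\[
\tfrac12\|\alpha\|^2\le\Big\|\sum_i\alpha_iu_i\Big\|^2\le\tfrac32\|\alpha\|^2
\]
for every $\alpha\in\R^b$ with at most $k$ nonzero entries.
\end{lemma}

\end{document}
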